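# Testing the Convexity of Individual Response Curves with Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment with a continuous treatment reveals one point on each unit's response curve, so shape hypotheses are usually tested on the average curve. This paper tests the hypothesis that every unit's curve is convex. Under any Gaussian design, and for arbitrary measurable curves, we give a finite-sample lower confidence bound for the share of nonconvex units. It is asymptotically sharp when the largest eigenvalue $\lambda$ of the design covariance is $o(n)$.

Our main result is that the individual hypothesis is about as easy to test as the average one. Let the doses lie in $\mathbb R^p$. Against bounded curves that are differences of Lipschitz convex functions, a test valid for all convex curves detects every identifiable violation of size $C(\lambda/n)^{2/(p+4)}$ on a fixed cube. For bounded $\lambda$, this rate is optimal up to logarithms, even if all curves are parallel. A design with replicated doses attains $n^{-2/(p+4)}$ against bounded curves with no smoothness.

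We also find the minimax exponent for estimating the outcome distributions, in integrated Wasserstein distance, when the curves are Hölder of order $s\ge1$. It equals the exponent for the average curve if $p=1$ or $s\le3$, and is strictly smaller if $p=3$ and $s>3$.

## 1 Introduction

Randomized experiments with a continuous treatment, such as a price or a drug dose, are often run to learn the shape of the response. The shapes suggested by theory, such as diminishing returns, are statements about each unit (Manski, 1997). Guo, Liang and Toulis (2025) introduced Gaussian designs for these experiments and used them to study monotonicity and convexity. Because each curve is seen at a single dose, they set the unit-level hypotheses aside and tested the sign of a derivative averaged over units and doses.

We address two questions about unit-level convexity: (i) Which violations can be detected, and can this be done with finite-sample validity? (ii) How many more units does it take than for the average curve?

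Suppose unit $i=1,\dots,n$ has a fixed Borel response curve $Y_i:\mathbb R^p\to\mathbb R$. A *Gaussian design* draws doses $(T_1,\dots,T_n)\sim\mathcal N(0,\Sigma)$, where each $T_i$ has law $\gamma=\mathcal N(0,I_p)$. For $p=1$, $\Sigma$ can be any correlation matrix, including one optimized for covariate balance. Write $\lambda=\|\Sigma\|_{\rm op}$. We observe $(T_i,Y_i(T_i))$ and test
$$H_0:\quad Y_i\text{ is convex for every }i.$$
A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ for every population satisfying $H_0$, however large or irregular the curves. Concavity is covered by changing signs.

Section 3 answers question (i). Theorem 1 bounds the share of nonconvex units from below, and detects asymptotically every detectable violation when $\lambda=o(n)$. For a scalar dose and smooth quantiles, Proposition 1 gives the size of the violation on a short dose interval in closed form. Proposition 2 shows that no fixed number of treatment arms detects everything that a Gaussian design does.

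Section 4 answers question (ii). For bounded curves that are differences of Lipschitz convex functions, Theorem 2 detects violations of size $C(\lambda/n)^{2/(p+4)}$ on a fixed cube, in every dimension. Theorem 3 shows that, for bounded $\lambda$, this cannot be improved beyond logarithms even when all units have the same curve up to a shift. Thus heterogeneity costs at most a logarithmic factor.

Section 5 removes the smoothness condition by changing the design. Section 6 shows, for estimation, that heterogeneity can have a polynomial cost for smoother curves, and finds exactly when. All results concern statistical performance, and we make no claim about running time.

### 1.1 An Example: Two Types of Units

Let $p=1$, and let two types of units be equally common. If their curves are $|t|$ and $-|t|$, the outcome distribution at every dose is that of the lines $t$ and $-t$. This violation is invisible.

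If the curves are $3-t^2$ and $2t^2-3$, the average curve $t^2/2$ is convex, so the averaged hypothesis holds. Yet the data lie on two parabolas, and the only convex curve that stays on them is $2t^2-3$. The data therefore show that half of the units are nonconvex. The procedure below finds such evidence in general.

**Procedure 1 (Testing by certificates).**

1. Before the experiment, choose a family of bounded functions $g(t,y)$, called *certificates*.
2. For each, find the largest mean that a convex curve can produce:
$$M(g)=\sup_{f\text{ convex}}\int g(t,f(t))\,\gamma(dt).$$
3. Run the experiment and compute $\widehat Pg=n^{-1}\sum_i g(T_i,Y_i(T_i))$.
4. Reject if some $\widehat Pg-M(g)$ exceeds a bound on the randomization error that holds uniformly over the family.

The difficulty lies in Step 1. The family must be rich enough to expose every violation and small enough to have a small error.

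## 2 Related Work

Finite-sample tests of unit-level hypotheses have mainly concerned the sign or size of effects with finitely many treatment levels. See Caughey et al. (2023), Huang, Li and Toulis (2025), and the limits found by Chen, Roth and Spiess (2026). Closest to Section 3, Kaido and Ponomarev (2025) derive sharp testable implications of shape restrictions for discrete treatments. Kitamura and Stoye (2018) test whether choices are a mixture of finitely many rational types. The duality in Theorem 1 is of the same kind and goes back to Strassen (1965).

For a single regression function, Dümbgen and Spokoiny (2001) construct multiscale shape tests. Juditsky and Nemirovski (2002) show that testing convexity in integral distance is, up to logarithms, as hard as estimation. Theorem 3 adapts their lower bound, which rests on moment matching (Lepski, Nemirovski and Spokoiny, 1999). We know of no earlier separation rate for $H_0$ with continuous doses, nor of the rates in Section 6.

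Hoderlein and Mammen (2007) relate first derivatives of quantiles to individual slopes. The second-order calculation behind Proposition 1 is that of Gouriéroux, Laurent and Scaillet (2000), and convexity of tail means is standard (Rockafellar and Uryasev, 2000). Proposition 2 uses the link between random lines and tomography (Hoderlein, Klemelä and Mammen, 2010), together with the classical switching construction of that subject.

Our upper bound combines the multiscale treatment of Wasserstein distance (see Niles-Weed and Berthet, 2022) with Maurey's sampling method (Pisier, 1981). The lower bound in Section 6 is related to entropy bounds for mixtures of ridge functions (Siegel and Xu, 2024). Section 5 borrows testing by learning (Goldreich, Goldwasser and Ron, 1998) and geometric allocation of replicates (Berman, Raskhodnikova and Yaroslavtsev, 2014) from property testing.

## 3 A Certificate Framework

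Throughout, $J=[-1,1]^p$ and $m=n/\lambda\ge1$. Constants $c,C>0$ may depend on $p$, $\alpha$ and the fixed parameters of a statement, but not on $n$, $\Sigma$ or the population.

### 3.1 Measures of Nonconvexity

Let $P_f$ be the law of $(Z,f(Z))$ for $Z\sim\gamma$, and let $\bar P=n^{-1}\sum_iP_{Y_i}$. Then $\mathbb E\widehat Pg=\bar Pg$. Let $\mathcal P_0$ be the set of mixtures $\int P_f\,\Pi(df)$ over convex $f:\mathbb R^p\to\mathbb R$. Under $H_0$, $\bar P\in\mathcal P_0$.

**Definition 1.** For laws $P,Q$ with dose marginal $\gamma$ and conditional distribution functions $F_P,F_Q$, set
$$d(P,Q)=\int_J\int_{\mathbb R}|F_P(y\mid t)-F_Q(y\mid t)|\,dy\,\gamma(dt),\qquad \Delta(P)=\inf_{Q\in\mathcal P_0}d(P,Q),$$
$$\pi^*(P)=\inf\{a\in[0,1]:(1-a)Q\le P\text{ for some }Q\in\mathcal P_0\}.$$

The inner integral is the Wasserstein distance $W_1$, which also equals the $L^1$ distance between quantile functions. The share $\pi_n$ of nonconvex curves is at least $\pi^*(\bar P)$. Similarly, for any convex $f_1,\dots,f_n$,
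$$\frac1n\sum_i\int_J|Y_i-f_i|\,d\gamma\ \ge\ \Delta(\bar P).$$
Thus $\Delta$ measures the individual departure from convexity that the outcome distributions reveal. It is at least the $L^1(J,\gamma)$ distance of the average curve from the convex functions, because $W_1$ dominates the difference of means.

### 3.2 Finite-Sample Inference

Dependence in the design enters through the following bound.

**Lemma 1.** For any Gaussian design, any curves and any bounded $g$, the variable $\widehat Pg-\bar Pg$ is sub-Gaussian with variance proxy $\|g\|_\infty^2/m$.

**Theorem 1.** There is a list $g_1,g_2,\dots$ of bounded continuous certificates, depending only on $p$, such that
$$\widehat\pi=\sup_k\Big(\widehat Pg_k-\|g_k\|_\infty\sqrt{2\log(2^{k+1}/\alpha)/m}\Big)_+$$
has the following properties under any Gaussian design.

(a) For every $n$ and every population, $\mathbb P(\widehat\pi\le\pi_n)\ge1-\alpha$.

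(b) If $\bar P\to P$ weakly and $\lambda=o(n)$, then $\mathbb P(\widehat\pi\ge\pi^*(P)-\eta)\to1$ for every $\eta>0$.

(c) Suppose the curves are independent copies of a random curve $Y$, and let $P=\mathbb EP_Y$. Any bound with property (a) exceeds $\pi^*(P)+\eta$ with probability at most $\alpha+o(1)$. If $\pi^*(P)=0$, every level-$\alpha$ test rejects with probability at most $\alpha$.

### 3.3 Detectable Violations with a Scalar Dose

Let $p=1$, let $q(t,u)$ be the $u$-quantile of the outcome at dose $t$, and define the upper-tail integrals
$$S_u(t)=\int_u^1q(t,v)\,dv.$$
Let $\Delta_h$ be defined as $\Delta$, with the uniform distribution on $[-h,h]$ replacing $\gamma$ on $J$.

**Proposition 1.** Suppose $q$ is smooth on $[-h_0,h_0]\times[0,1]$ and $\partial_uq>0$. Then
$$\lim_{h\to0}h^{-2}\Delta_h=\frac18\max_{0\le u\le1}\{-S_u''(0)\}.$$

The curvature of the average curve is the case $u=0$. To second order, the upper tails carry all the remaining evidence. Exact compatibility with $H_0$ is more subtle.

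**Proposition 2.** For every $K$ there is a random smooth curve $Y$ with $\pi^*(\mathbb EP_Y)>0$ whose outcome distributions, at any $K$ doses, are those of a random line.

For populations sampled from this curve, a level-$\alpha$ test with $K$ arms has power at most $\alpha$, wherever the arms are placed. A Gaussian design with $\lambda=o(n)$ has power tending to one.

## 4 Rate-Optimal Testing

### 4.1 Upper and Lower Bounds

Let $\mathcal F_B$ consist of the curves that are bounded by $B$ on $2J$ and, on $J$, are a difference of two convex functions, each bounded by $B$ and $B$-Lipschitz. For suitable $B$, this includes any twice continuously differentiable curve. Kinks are allowed. We impose no smoothness on the distribution of outcomes.

**Theorem 2.** Fix $p$, $B$ and $\alpha$. For every $n$ and every Gaussian design, there is a level-$\alpha$ test of $H_0$ that rejects with probability at least $1-\alpha$ whenever all $Y_i\in\mathcal F_B$ and
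$$\Delta(\bar P)\ge C(\lambda/n)^{2/(p+4)}.$$

The class $\mathcal F_B$ is needed only for power.

**Theorem 3.** Consider Gaussian designs with $\lambda=O(1)$ and any level-$\alpha$ tests. For large $n$ there is a population in $\mathcal F_B$, with curves differing only by constants, such that
$$\Delta(\bar P)\ge n^{-2/(p+4)}(\log n)^{-3}$$
and the power is at most $\alpha+o(1)$.

### 4.2 Compression of Certificates

Quantile curves do not inherit second-order regularity, because they acquire kinks where individual curves cross. Treating them as Lipschitz functions suggests the slower rate $n^{-1/(p+2)}$. We therefore work with the individual curves.

**Definition 2.** For $s\ge1$, a uniformly bounded and uniformly Lipschitz class $\mathcal F$ on $J$ is *$s$-regular* if:

1. its log covering number in the supremum norm, at radius $u$, is at most $Cu^{-p/s}$;
2. for each partition of $J$ into cubes of side $h$ and each $f\in\mathcal F$, there is a piecewise polynomial $\ell$ of degree less than $s$, with oscillation at most $Ch$ on each cube, such that $\int_J|f-\ell|\le Ch^s$.

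Hölder balls of order $s$ are $s$-regular, by Taylor's theorem and the Kolmogorov–Tikhomirov entropy bound. The class $\mathcal F_B$ is 2-regular (Lemma 4). Define
$$\rho=\frac ps,\qquad \rho'=\frac{2(p-1)}{p+2-\rho}.$$
Let $\mathcal L$ be the set of Borel functions $g(t,y)$ that are 1-Lipschitz in $y$ and vanish if $y=0$ or $t\notin J$. Write $\|g\|_*=\sup_{f\in\mathcal F}|P_fg|$.

**Lemma 2 (Compression).** Let $\mathcal F$ be $s$-regular. Fix $\kappa$ with $\kappa\ge\rho$ and $\kappa>\rho'$, and put $\varepsilon=m^{-1/(2+\kappa)}$. There is a family $\mathcal G$ of certificates, bounded by $C$, vanishing for $t\notin J$ and spanning a finite-dimensional space, such that:

(a) every $g\in\mathcal L$ is within $C\varepsilon$ of $\mathcal G$ in $\|\cdot\|_*$;

(b) for arbitrary curves, $\mathbb E\sup_{g\in\mathcal G}|\widehat Pg-\bar Pg|\le C\varepsilon$.

For $s=2$, the inequality $\rho>\rho'$ reduces to $(p-2)^2+4>0$. So we may take $\kappa=p/2$ in every dimension, which gives $\varepsilon=m^{-2/(p+4)}$.

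*Idea of the proof.* Split $g$ by frequency in the outcome. The component at frequency $N$ has size $1/N$, so its estimation error is small and it can be resolved more finely in the dose. At low frequencies we project onto piecewise polynomials on an $N$-dependent grid. At high frequencies that grid can be too large. There we describe the action of the component on all of $\mathcal F$ by its values at a small sample of doses. The full proof is in Appendix A.4.

**Corollary 1.** In the setting of Lemma 2, suppose all $Y_i\in\mathcal F$. Let $\widehat Q$ minimize $\sup_{g\in\mathcal G}|\widehat Pg-Qg|$, to within $\varepsilon$, over mixtures $Q$ of curves in $\mathcal F$. Then $\mathbb E\,d(\widehat Q,\bar P)\le C\varepsilon$.

For such curves, the $d$-distance to any other unit-level hypothesis, such as monotonicity, is therefore estimable at the same rate.

## 5 Gaussian Design with Replicated Doses

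The smoothness in Theorem 2 can be replaced by a choice of design. A *block design* partitions the units at random and gives all units in a block the same Gaussian dose, independently across blocks. Given the partition, it is a Gaussian design.

**Theorem 4.** Fix $p$, $B$ and $\alpha$.

(a) For large $n$, there are a block design and a level-$\alpha$ test with power at least $1-\alpha$ whenever all curves are bounded by $B$ on $2J$ and $\Delta(\bar P)\ge Cn^{-2/(p+4)}$.

(b) Suppose $\Sigma$ is nonsingular. For every $n$, every level-$\alpha$ test and every $\eta>0$, some population bounded by $B$ has $\Delta(\bar P)\ge B\gamma(J)/2$ and power at most $\alpha+\eta$.

In part (a), only $o(n)$ units share their dose with another unit.

## 6 The Cost of Heterogeneity

Let $R_n$ be the minimax value of $\mathbb E\,d(\widehat Q,\bar P)$ over populations whose curves lie in a fixed Hölder ball of order $s\ge1$ on $J$. The infimum is over all estimators and all designs, Gaussian or not, that assign the doses before outcomes are seen.

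**Theorem 5.** For every $\kappa$ with $\kappa\ge\rho$ and $\kappa>\rho'$, and for large $n$,
$$c\,n^{-1/(2+\max(\rho,\rho'))}\le R_n\le C\,n^{-1/(2+\kappa)}.$$
The upper rate is attained under any Gaussian design with bounded $\lambda$.

If $\rho>\rho'$, then $R_n\asymp n^{-s/(2s+p)}$, the classical rate for the average curve. If $\rho<\rho'$, heterogeneity has a polynomial cost.

With $x=1/s$, the sign of $\rho-\rho'$ is that of
$$x(1-x)p^2-2(1-x)p+2.$$
This is positive for $p=1$ and for $s=1$. Its discriminant in $p$ is $4(1-x)(1-3x)$, so it is positive in every dimension for $s<3$ and nonnegative for $s=3$. At $p=3$ it equals $(3x-1)(4-3x)$, which is negative for $s>3$. Hence **heterogeneity leaves the estimation exponent unchanged in every dimension exactly when $s\le3$.**

## 7 Conclusion

One observation per unit is enough to test individual convexity with finite-sample validity. Against curves in $\mathcal F_B$, and under Gaussian designs with bounded $\lambda$, the separation rate is the one required for parallel curves, up to logarithms. The exact logarithmic factor and efficient computation remain open. So does the best testing rate over all designs, since Theorem 3 does not cover heavy replication.

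## A Main Proofs

### A.1 Proof of Theorem 1

**Step 1. $\mathcal P_0$ is weakly closed.** Let $Q_k=\int P_f\,\Pi_k(df)$ converge weakly. Given $R,\eta>0$, tightness gives $B$ with $Q_k(|y|>B)\le\eta c_R$ for all $k$, where $c_R$ comes from Lemma 3. By Markov's inequality and that lemma, $f$ is bounded by $5B$ and $12B/R$-Lipschitz on $RJ$ with $\Pi_k$-probability at least $1-\eta$.

By Arzelà–Ascoli, $(\Pi_k)$ is tight for locally uniform convergence. Any subsequential limit represents $\lim Q_k$. In particular, $\pi^*(P)=0$ implies $P\in\mathcal P_0$.

**Step 2. Duality.** Let $0\le a<\pi^*(P)$. The compact convex set $\{\nu:0\le\nu\le P\}$ is disjoint from the closed convex set $(1-a)\mathcal P_0$. Strict separation gives a bounded continuous $v$ with
$$Pv_+<(1-a)\inf_{Q\in\mathcal P_0}Qv\le(1-a)\inf_{Q\in\mathcal P_0}Qv_+.$$
Then $g=1-v_+/\inf_QQv_+$ satisfies $g\le1$, $M(g)\le0$ and $Pg>a$.

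Take a countable uniformly dense set of compactly supported continuous functions, and add rational constants. Let $(g_k)$ list the resulting functions that satisfy $g_k\le1$ and $M(g_k)\le0$. Using a cutoff, lower $g$ to a constant outside a large compact set, and then approximate it uniformly from below. This gives $g_k\le g$ with $Pg_k>a$.

**Step 3. Parts (a) and (b).** A convex curve has $P_fg_k\le0$ and any curve has $P_fg_k\le1$. So $\bar Pg_k\le\pi_n$, and Lemma 1 with a union bound gives (a). For (b), fix $k$ as in Step 2. Then $\widehat Pg_k\to Pg_k$ in probability, and its penalty tends to zero.

**Step 4. Part (c).** If $\pi^*(P)<a\le1$, write $P=(1-a)Q+aQ'$ with $Q\in\mathcal P_0$. The law $Q'$ is generated by its quantile curves at a uniform rank. Thus $P$ also arises from a random curve that is convex with probability at least $1-a$.

Given the doses, both random curves produce independent outcomes with the same conditional laws. So the data have the same distribution. In the second population, $\pi_n\le a+o_P(1)$, which proves the first claim. If $\pi^*(P)=0$, Step 1 allows $a=0$. ∎

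### A.2 Proof of Proposition 1

Put $H(u)=S_u''(0)$ and $k=\max_u(-H(u))\ge0$.

**Lower bound.** For a random convex $f$, the tail integral equals
$$\sup\{\mathbb E[Vf(t)]:0\le V\le1,\ \mathbb EV=1-u\},$$
so it is convex in $t$. Tail integrals of two distributions differ by at most their $W_1$ distance.

The function $w(t)=\operatorname{sgn}(h^2/4-t^2)$ annihilates affine functions on $[-h,h]$. Subtracting the secant through $\pm h/2$ shows that $\int wf\le0$ for convex $f$. Hence
$$\Delta_h\ge\frac1{2h}\int_{-h}^hwS_u=-H(u)h^2/8+O(h^3).$$

**Upper bound.** Take a smooth cutoff $\chi$, compactly supported in $(0,1)$, equal to one on $[\eta,1-\eta]$ and monotone on each side. Put
$$r=\chi^2(H+k+\eta),\qquad \sigma=\sqrt{r\,\partial_uq(0,\cdot)},\qquad a=\partial_t^2q(0,\cdot)+r'.$$
These functions are smooth. Since $H(1)=0$ and
$$a=(\chi^2)'(H+k+\eta)+(1-\chi^2)\,\partial_t^2q(0,\cdot),$$
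we have $\int_0^1a_-\le k+O(\eta)$.

For a uniform $U$ and an independent fair sign $\xi$, define
$$X(t)=q(t,U)+t\xi\sigma(U)+t^2r'(U)/2.$$
For small $t$, this increases in $U$ and has the same range as $q(t,\cdot)$. Solving $X(t)=q(t,v)$ gives, uniformly in $v$,
$$U=v-\frac{t\xi\sigma}{\partial_uq}+\frac{t^2}{2\partial_uq}\Big(\frac{\sigma^2}{\partial_uq}-r\Big)'+O(|t|^3),$$
where the functions are evaluated at $(t,v)$. The linear term averages to zero over $\xi$, and the derivative of the bracket is $O(|t|)$. So the law of $X(t)$ is within $O(|t|^3)$ of the target in $W_1$.

Also, $X(t)$ is an affine function plus $a(U)t^2/2+O(|t|^3)$. Drop the remainder and, when $a(U)<0$, replace $t^2/2$ by $h^2/8$. The result is convex, and the mean absolute change on $[-h,h]$ is $a(U)_-h^2/8+O(h^3)$. Let $h\to0$ and then $\eta\to0$. ∎

### A.3 Proof of Proposition 2

Let $\phi$ be the standard normal density on $\mathbb R^2$. Let $0\le\omega\le1$ be smooth and supported in the disc of radius $r<1$, with $\omega(0)=1$. Normalize $\phi-\omega$ to a signed density $v$ of total mass one. For small $r$, $v(0)<0$. Let $\mu_t$ be its image under $(a,b)\mapsto a+bt$.

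Given $t_1,\dots,t_K$, let $\nu_k$ be uniform on the centered unit segment in direction $(-t_k,1)$. The function
$$\omega*(\delta_0-\nu_1)*\cdots*(\delta_0-\nu_K)=\omega+e$$
has zero image at each $t_k$. The function $e$ is a signed sum of $2^K-1$ terms, each bounded by $2r$ and supported in the disc of radius $K+1$.

Choose $r$, depending only on $K$, so that $\phi+e>0$ for every choice of doses. After normalization, $\phi+e$ is the density of a random line with laws $\mu_{t_1},\dots,\mu_{t_K}$. In particular, each $\mu_t$ has a positive density, which is smooth in $(t,y)$. Let $Y$ be the corresponding quantile curve at a uniform rank.

If $\pi^*=0$, some random convex function has laws $\mu_t$ for almost every $t$, hence for all $t$ by continuity. Its mean is affine, so it is almost surely a line. The characteristic function of its coefficients agrees with the Fourier transform of $v$ at every $(z,zt)$, hence everywhere. This contradicts $v(0)<0$. ∎

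### A.4 Proof of Lemma 2

Put $L=\log(e/\varepsilon)$. We use two consequences of Lemma 1.

- For $K$ certificates bounded by $b$, the expected maximal error is at most $Cb\sqrt{\log(2K)/m}$.
- For the supremum-norm ball of radius $b$ in a $D$-dimensional space, it is at most $Cb\sqrt{D/m}$. This follows from a $b/2$-net of size $5^D$.

**Step 1. Decompose by frequency.** Let $A$ bound $\mathcal F$. Only $|y|\le A$ affects $\|\cdot\|_*$, so by reflection we may take $g\in\mathcal L$ to be $4A$-periodic in $y$.

The de la Vallée Poussin mean $V_Ng$ in $y$ is a trigonometric polynomial of degree at most $2N$, and $\|g-V_Ng\|_\infty\le C/N$. Put $g_1=V_1g$ and $g_N=V_Ng-V_{N/2}g$ for dyadic $N\le2/\varepsilon$. Then $\|g-\sum_Ng_N\|_\infty\le C\varepsilon$.

Each $g_N$ lies in the set $\mathcal B_N$ of Borel functions on $J\times\mathbb R$ that are bounded by $C/N$ and have trigonometric degree at most $2N$ in $y$. By Bernstein's inequality, such functions satisfy
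$$|\partial_y^jg_N|\le C_jN^{j-1}.\tag{1}$$
We construct a family $\mathcal G_N$ for each $N$, and let $\mathcal G$ consist of the sums with one term from each. The two constructions meet at
$$N_0=\varepsilon^{-2/(p+2-\rho)},\qquad\text{where}\qquad N_0^{p-1}=N_0^{\rho-3}\varepsilon^{-2}=\varepsilon^{-\rho'}.\tag{2}$$

**Step 2. Low frequencies, $N\le N_0$.** Fix $\eta>0$ with $p\eta<\kappa-\rho'$, and an integer $q\ge1/\eta$. Partition $J$ into cubes of side
$$h\asymp\min\{\varepsilon^{1/s}N^{-1/(2p)},\ \varepsilon^\eta/N\}.$$
Let $\mathsf P$ be the $L^2(\gamma)$ projection in $t$ onto piecewise polynomials of degree at most $qs$. It is bounded in the supremum norm uniformly in $h$, because the density of $\gamma$ is bounded above and below on $J$. Hence $e=g_N-\mathsf Pg_N$ also satisfies (1).

For $f\in\mathcal F$, take $\ell$ from Definition 2. By (1), replacing $f$ with $\ell$ changes $P_fe$ by at most $Ch^s$. On a cube, fix one value $y_0$ of $\ell$ and expand:
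$$e(t,\ell(t))=\sum_{j=0}^q\frac{\partial_y^je(t,y_0)}{j!}(\ell(t)-y_0)^j+O(N^qh^{q+1}).$$
Each term of the sum integrates to zero, since $\partial_y^je(\cdot,y_0)$ is orthogonal to polynomials of degree at most $qs$. Therefore
$$\|e\|_*\le Ch^s+Ch(Nh)^q\le C\varepsilon\,(N^{-s/(2p)}+N^{-1}).$$

Let $\mathcal G_N$ be the ball of radius $C/N$ in the space of these piecewise polynomials with trigonometric coefficients. Its dimension is at most $CNh^{-p}$. Since $m=\varepsilon^{-2-\kappa}$, its expected error is at most
$$C\sqrt{\frac{h^{-p}}{Nm}}\le C\sqrt{\frac{\varepsilon^{-\rho}N^{-1/2}+\varepsilon^{-p\eta}N^{p-1}}m}\le C\varepsilon N^{-1/4}+C\varepsilon^{1+c},$$
by (2). Both the approximation errors and the expected errors sum to at most $C\varepsilon$ over the $O(L)$ dyadic levels.

**Step 3. High frequencies, $N>N_0$.** Put $\delta=\varepsilon/L$ and fix $g_N\in\mathcal B_N$. The functions $t\mapsto g_N(t,f(t))$, for $f\in\mathcal F$, are bounded by $C/N$ and have entropy at most $Cu^{-\rho}$.

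Draw $t_1,\dots,t_k$ independently from $\gamma$ conditioned on $J$. Dudley's entropy bound gives
$$\mathbb E\sup_{f\in\mathcal F}\Big|P_fg_N-\frac{\gamma(J)}k\sum_jg_N(t_j,f(t_j))\Big|\le C\delta+\frac C{\sqrt k}\int_\delta^{C/N}u^{-\rho/2}\,du.$$
The integral is at most $CL\max(N^{\rho/2-1},\delta^{1-\rho/2})$. So some choice of doses has error at most $C\delta$ when
$$k=\big\lceil L^2\max(N^{\rho-2}\delta^{-2},\ \delta^{-\rho})\big\rceil.$$

Encode $g_N$ by the pairs $(t_j',v_j)$. Here $t_j'$ rounds $t_j$ to a $\delta$-grid, and $v_j$ rounds $g_N(t_j,\cdot)$ to a fixed $\delta$-net of the relevant ball of trigonometric polynomials. There are at most $\exp(CkNL)$ codes. By (1) and the Lipschitz property of $f$,
$$\sup_{f\in\mathcal F}\Big|P_fg_N-\frac{\gamma(J)}k\sum_jv_j(f(t_j'))\Big|\le C\delta.$$
Thus two members of $\mathcal B_N$ with the same code are within $C\delta$ in $\|\cdot\|_*$. Let $\mathcal G_N$ contain one member of $\mathcal B_N$ for each code that occurs. The approximation errors sum to at most $CL\delta=C\varepsilon$.

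The expected error over $\mathcal G_N$ is at most $C\sqrt{kL/(Nm)}$, and
$$k/N\le CL^C\max(N^{\rho-3}\varepsilon^{-2},\ \varepsilon^{-\rho}/N).$$
The second entry is at most $\varepsilon^{-\rho}/N_0\le\varepsilon^{-\kappa+c}$. If $\rho\le2$, the first entry is at most $\varepsilon^{-\rho'}\le\varepsilon^{-\kappa+c}$ by (2). If $\rho>2$, it is at most a constant times the second, because $N\le2/\varepsilon$. Each level therefore contributes at most $CL^C\varepsilon^{1+c}$, and the sum is at most $C\varepsilon$.

Finally, members of $\mathcal G$ are bounded by $\sum_NC/N\le C$. ∎

### A.5 Proofs of Corollary 1 and Theorem 2

Kantorovich duality gives $d(Q,Q')=\sup_{g\in\mathcal L}(Qg-Q'g)$. An optimizer is obtained by integrating $\operatorname{sgn}(F_{Q'}-F_Q)$ in $y$. Lemma 2(a) and the definition of $\widehat Q$ then give, for every mixture $Q'$ of curves in $\mathcal F$,
$$d(\widehat Q,Q')\le2\sup_{g\in\mathcal G}|\widehat Pg-Q'g|+C\varepsilon.\tag{3}$$
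Taking $Q'=\bar P$ proves Corollary 1.

For Theorem 2, let $\mathcal K$ be the compact class of convex functions on $J$ that are bounded by $12B$ and $12B$-Lipschitz. These extend to convex functions on $\mathbb R^p$. Apply Lemma 2 to $\mathcal F_B\cup\mathcal K$ with $\kappa=p/2$, and let $b$ bound $\mathcal G$.

Put $v(t,y)=\mathbb I\{t\in2J,\ |y|>B\}$. Call a convex curve *tame* if $P_fv<c_1$, where $c_1$ comes from Lemma 3. Tame curves lie in $\mathcal K$. Define
$$g^\circ=g-(2b/c_1)v,\qquad W=\sup_{g\in\mathcal G}\{\widehat Pg^\circ-M(g^\circ)\}.$$
By Lemmas 1 and 2(b) and Markov's inequality, for arbitrary curves,
$$\sup_{g\in\mathcal G}|\widehat Pg^\circ-\bar Pg^\circ|\le C_0\varepsilon\tag{4}$$
with probability at least $1-\alpha$. Reject if $W>C_0\varepsilon$. Under $H_0$ we have $\bar Pg^\circ\le M(g^\circ)$, so the level is $\alpha$.

Now let all $Y_i\in\mathcal F_B$. The probability measures on $\mathcal K$ form a compact convex set, so the minimax theorem gives
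$$\Delta(\bar P)\le\min_\Pi\sup_{g\in\mathcal L}\Big\{\bar Pg-\int P_fg\,\Pi(df)\Big\}=\sup_{g\in\mathcal L}\Big\{\bar Pg-\max_{f\in\mathcal K}P_fg\Big\}.$$
By Lemma 2(a), some $g\in\mathcal G$ has $\bar Pg-\sup_{\mathcal K}P_fg\ge\Delta(\bar P)-C\varepsilon$.

For tame $f$, $P_fg^\circ\le\sup_{\mathcal K}P_fg$. For every other convex $f$,
$$P_fg^\circ\le b-2b\le\sup_{\mathcal K}P_fg.$$
Also $\bar Pv=0$. On the event (4), therefore, $W\ge\Delta(\bar P)-(C+C_0)\varepsilon$. The test rejects once $\Delta(\bar P)>(C+2C_0)\varepsilon$. ∎

### A.6 Proof of Theorem 3

**Step 1. The populations.** Let $\psi(x)=1/4-|x|^2/2$ for $|x|\le1/2$, and $\psi(x)=(1-|x|)_+^2/2$ otherwise. Its gradient is Lipschitz and $-I\preceq\nabla^2\psi\preceq I$. Partition $J$ into cubes of side $2h$ with centers $t_j$. For $\theta_j\in[0,2]$, set
$$f_\theta(t)=|t|^2/2+h^2\sum_j\theta_j\psi\Big(\frac{t-t_j}h\Big),\qquad Y_i=c_0(f_\theta+U_i),$$
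where the $U_i$ are independent $\mathcal N(0,1/(4\log n))$ variables. For small $c_0$, all curves lie in $\mathcal F_B$ with probability tending to one.

If all $\theta_j\le1$, then $H_0$ holds. If $\theta_j=1+\eta$, the Hessian of $f_\theta$ is $-\eta I$ on a ball of radius $h/2$. By scaling, its $L^1$ distance from the convex functions on that ball is $c\eta h^{p+2}$.

**Step 2. The priors.** Let $L=\lceil2\log n\rceil$ and $\eta=L^{-2}$. Let $x_0,\dots,x_L$ be the Chebyshev extreme points of $[0,1]$. Lagrange interpolation gives $r(1+\eta)=\sum_kw_kr(x_k)$ for all polynomials $r$ of degree at most $L$. The weights alternate in sign, so
$$\sum_k|w_k|=\cosh\big(L\operatorname{arccosh}(1+2\eta)\big)\le\cosh2<4.$$
Normalize $\sum_k(w_k)_+\delta_{x_k}$ and $\delta_{1+\eta}+\sum_k(w_k)_-\delta_{x_k}$ to probability measures. They share their first $L$ moments, and the second gives mass at least $1/4$ to $1+\eta$.

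Draw the $\theta_j$ independently from either measure. The first gives a null population. The second gives $\Delta(\bar P)\ge c\eta h^2$ with probability tending to one, through the average curve.

**Step 3. Indistinguishability.** Take $h\asymp(n\log n)^{-1/(p+4)}$ with a small constant. By (5) below, the number $n_j$ of doses in cube $j$ satisfies $\mathbb Ee^{n_j/\lambda}\le e^{2nh^p/\lambda}$. Hence all $n_j\le3nh^p$ with probability tending to one.

Given such doses, the data reduce to independent variables $\mathcal N(a_j\theta_j,1)$ with $a_j^2\le Cnh^{p+4}\log n\le1/16$. Relative to $\mathcal N(0,1)$, each mixture has density $\sum_k\mathbb E(a_j\theta_j)^k\,\mathrm{He}_k/k!$, where $\mathrm{He}_k$ is the Hermite polynomial. Since $\mathbb E|\mathrm{He}_k|\le\sqrt{k!}$, the two mixtures are within $\sum_{k>L}2^{-k}=2^{-L}$ in total variation.

Summing over cubes, the two data distributions are within $o(1)$. So the average power under the second prior is at most $\alpha+o(1)$. Finally, $c\eta h^2\ge n^{-2/(p+4)}(\log n)^{-3}$ for large $n$. ∎

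### A.7 Proof of Theorem 4

**Part (a).** Put $\varepsilon=n^{-2/(p+4)}$, $A=12B$ and $a_j=2^j\varepsilon$. For each $j\ge0$ with $a_j\le2A$, form $2^j$ blocks of size $r_j=\lceil C\log n/a_j^2\rceil$, uniformly at random. These use $O(\varepsilon^{-2}\log n)=o(n)$ units. The remaining set $I$ receives independent doses.

From the units in $I$, compute the estimator $\widehat Q$ of Corollary 1 with $\mathcal F=\mathcal K$. Let $P^c$ be the population law after clipping outcomes to $[-A,A]$. For $t\in J$, let $w(t)$ be the $W_1$ distance between the conditional laws of $P^c$ and $\widehat Q$. For each block, define $\widehat w$ in the same way using its clipped empirical outcomes. Both are zero for doses outside $J$.

Let $S$ count the blocks for which $\widehat w\ge a_j$, where $j$ is the level of the block. Reject if $S>C_1$ and no unit in $I$ has both $T_i\in2J$ and $|Y_i(T_i)|>B$.

Hoeffding's inequality for sampling without replacement makes a block's distribution-function error sub-Gaussian at scale $r_j^{-1/2}$. By Jensen's inequality, the same holds for its integral. Hence, with probability $1-o(1)$, every block has $|\widehat w-w|\le a_j/2$. Then $S^-\le S\le S^+$, where $S^-$ and $S^+$ count the blocks with $w\ge3a_j/2$ and $w\ge a_j/2$.

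Given the partition and the data in $I$, these are sums of independent Bernoulli variables. Since $x-1\le\sum_{2^j\le x}2^j\le2x$, their conditional means satisfy
$$\mathbb ES^+\le\frac{4\,d(\widehat Q,P^c)}{\varepsilon},\qquad \mathbb ES^-\ge\frac{2\,d(\widehat Q,P^c)}{3\varepsilon}-1.$$

Suppose $H_0$ holds, and choose $k_0$ with $(1-c_1)^{k_0}\le\alpha/4$. If $I$ contains more than $k_0$ curves that are not tame, the range condition permits rejection with probability at most $\alpha/4$.

Otherwise, replace those curves by zero. This changes $\widehat Pg$ and the clipped law of $I$ by $O(1/n)$. The clipped law of the random subset $I$ is within $O(n^{-1/2})$ of $P^c$ in expected $d$-distance. So (3) bounds the expectation of $d(\widehat Q,P^c)$ on this event by $C\varepsilon$. Markov's inequality gives level $\alpha$ for large $C_1$.

Under the stated alternative, the range condition always holds and $d(\widehat Q,P^c)\ge\Delta(\bar P)$. Chebyshev's inequality for $S^-$ gives the power.

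**Part (b).** Give all units one common curve $\sigma$, equal to independent fair values $\pm B$ on cubes of side $h$. The doses are almost surely distinct. So as $h\to0$, the data converge in total variation to those from independent constant curves $\pm B$, which satisfy $H_0$.

If $\tilde f$ is a convex $f$ clipped to $[-B,B]$, then $|\sigma-f|\ge B-\sigma\tilde f/B$. These clipped functions have variation at most $4B$ along each coordinate line, so they are precompact in $L^1(J)$. Hence $\sup_f|\int_J\sigma\tilde f\,d\gamma|\to0$ in probability. It follows that $\Delta(\bar P)\ge B\gamma(J)/2$ with probability tending to one. ∎

### A.8 Proof of Theorem 5

The upper bound is Corollary 1. For the lower bounds, we draw the curves independently from a law indexed by signs $\sigma$. The finite-population law is within $O(n^{-1/2})$ of the sampling law in expected $d$-distance, which is negligible. A constant rescaling of outcomes places the curves below in the given Hölder ball.

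Let $0\le\psi\le1$ be a nonzero smooth bump supported inside the centered unit cube. Partition $J$ into cubes of side $h$ with centers $t_j$, and write $\psi_j(t)=\psi((t-t_j)/h)$.

**Step 1. The exponent $\rho$.** Take $Y=U+h^s\sum_j\sigma_j\psi_j$, where $U$ is bounded and has finite Fisher information. Given any doses, half of the cubes contain at most $Cnh^p$ of them. Flipping the sign in such a cube has squared Hellinger distance at most $Cnh^{p+2s}$. With $h\asymp n^{-1/(2s+p)}$, Assouad's lemma gives error $ch^s$ for the mean curve, hence for $d$.

**Step 2. A construction for $\rho'>\rho$.** Let $N$ be a large integer and $h\asymp N^{-1/s}$. Draw $a$ uniformly from $[-5,5]$. Independently, draw $b$ uniformly from
$$\mathcal S=(Nh)^{-1}\mathbb Z^p\cap[0,1/p]^p,\qquad S=|\mathcal S|\asymp N^{p-\rho}.$$
Let $\zeta\ne0$ be smooth and supported in $(0,1)$, with $|\zeta^{(p+1)}|\le1$. Set
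$$Y(t)=a+b\cdot t+\frac1N\sum_jE_j\psi_j(t),$$
where, given $(a,b)$, the $E_j$ are independent Bernoulli variables with means
$$\frac12+\frac12\sum_{l=0}^{N-1}\sigma_{j,b,l}\,\zeta^{(p+1)}(Na-l).$$
The curves have bounded Hölder norm. There are $D\asymp N^{p+1}$ signs, which we take independent and fair.

Direct integration shows that the conditional distribution function is $F_0-\sum_k\sigma_kG_k$. Here $k=(j,b,l)$, $F_0$ corresponds to $\sigma=0$, and
$$G_k(t,y)=\frac1{20NS}\,\Gamma\Big(\frac{t-t_j}h,\ N(y-b\cdot t)-l\Big),\qquad \Gamma(x,v)=\zeta^{(p)}(v)-\zeta^{(p)}(v-\psi(x)).$$
On the supports of the $G_k$, $\partial_yF_0=1/10$. At any dose, the average chi-square divergence from $F_0$ is therefore $10\sum_k\int(\partial_yG_k)^2dy\le C/S$. Under any design, the mutual information between $\sigma$ and the data is at most $Cn/S$.

**Step 3. Near-orthogonality.** Put $e=N^{-1}S^{-1/2}$. Then $\|G_k\|_2^2\asymp e^2/D$, and $\sum_kG_k^2\le Ce^2$ pointwise.

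Functions from different cubes have disjoint supports. Within one cube, the inner product for $(b,l)$ and $(b',l')$ is a multiple, of order $e^2/D$, of
$$\iint\Gamma(x,v)\,\Gamma(x,v+w\cdot x+z)\,dx\,dv.$$
Here $w=Nh(b-b')\in\mathbb Z^p$ and $z=N(b-b')\cdot t_j+l-l'$. For fixed $b,l,b'$, the integral vanishes for all but $C(1+|w|)$ values of $l'$.

The function $\Gamma$ is the $p$-th derivative in $v$ of a smooth compactly supported function. Take Fourier transforms in $v$ and integrate by parts in $x$. For $w\neq0$, this bounds the integral by
$$C\int|\xi|^{2p}(1+|\xi||w|)^{-2p-2}\,d\xi\le C|w|^{-2p-1}.$$
So the absolute row sums of the Gram matrix are at most $Ce^2/D$. All supports lie in a fixed bounded set, and hence
$$\Big\|\sum_kx_kG_k\Big\|_1\le CeD^{-1/2}|x|.$$

**Step 4. Conclusion.** Fix an integrable $H$ and let $Z=\|H-\sum_k\sigma_kG_k\|_1$. By symmetry, convexity and Khintchine's inequality,
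$$\mathbb EZ\ge c\,\Big\|\Big(\sum_kG_k^2\Big)^{1/2}\Big\|_1\ge ce.$$
Talagrand's (1996) inequality states that a convex $\ell$-Lipschitz function of independent signs deviates from its mean by $x$ with probability at most $C\exp(-cx^2/\ell^2)$. By Step 3, $\mathbb P(Z\le ce/2)\le C\exp(-cD)$, uniformly in $H$.

By Fano's inequality, an estimator has $d$-error below a small multiple of $e$ with probability at most $C(n/S+1)/D$. Choose $N$ as a large multiple of $n^{1/(2p+1-\rho)}$. This probability is then at most $1/2$, and
$$e\asymp N^{-(p+2-\rho)/2}\asymp n^{-1/(2+\rho')}.\qquad∎$$

## B Proofs of Supporting Lemmas

**Proof of Lemma 1.** Theorem 1 of Chen, Dafnis and Paouris (2015) states that if $\Sigma\preceq\lambda I$ and each $T_i\sim\gamma$, then for nonnegative measurable $v_i$,
$$\mathbb E\prod_iv_i(T_i)\le\prod_i\big(\mathbb Ev_i(T_i)^\lambda\big)^{1/\lambda}.\tag{5}$$
Take $v_i(t)=\exp\{x(g(t,Y_i(t))-P_{Y_i}g)/n\}$. Hoeffding's lemma bounds the right side by $\exp(\lambda x^2\|g\|_\infty^2/(2n))$. ∎

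**Lemma 3.** For each $R>0$ there is $c_R>0$ with the following property. If $f$ is convex and $\gamma\{t\in2RJ:|f(t)|>B\}<c_R$, then $f$ is bounded by $5B$ and $12B/R$-Lipschitz on $RJ$.

*Proof.* Let $c_R$ be smaller than the Gaussian measure of $(R/2)J$ and of each corner cube of $2RJ$ with side $R/2$. Each corner cube then contains a point where $f\le B$. The convex hull of these points contains $(3R/2)J$, so $f\le B$ there.

Some $x\in(R/2)J$ has $f(x)\ge-B$. For $t\in(3R/2)J$, the point $t'=(3x-t)/2$ lies in the same cube. Convexity gives $f(t)\ge3f(x)-2f(t')\ge-5B$. The oscillation is at most $6B$ and the margin around $RJ$ is $R/2$, which gives the Lipschitz bound. ∎

**Lemma 4.** Differences of uniformly bounded, uniformly Lipschitz convex functions on $J$ form a 2-regular class.

*Proof.* It suffices to treat convex $f$. Bronshtein (1976) proved that this class has supremum-norm entropy $O(u^{-p/2})$.

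On a cube $E$ with center $t_E$, approximate $f$ by its tangent plane at a uniform random point. The error is nonnegative, and its expected integral is
$$\int_E\nabla f(x)\cdot(x-t_E)\,dx.$$
Sum over cubes and consider the $k$-th coordinate. On each line in that direction, $\partial_kf$ is monotone and has variation at most $C$. The sawtooth function $(x-t_E)_k$ has an antiderivative that is bounded by $h^2/8$ and vanishes at cube boundaries. Integration by parts bounds the total by $Ch^2$. Some choice of tangent planes therefore has error at most $Ch^2$, and each plane has oscillation at most $Ch$ on its cube. ∎
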